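# A Sharp Threshold for Partial Optimality by Node-wise Mappings in the Noisy Potts Model with Many Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study MAP-inference for the Potts model on a large square grid. The unary potentials are the negative log-likelihoods of a constant image observed in Gaussian noise, with signal strength $s$. For every sufficiently large number $K$ of labels we determine, to first order as $s\to0$, the coupling $\beta$ at which partial optimality by node-wise improving mappings stops working. It equals $(\alpha_K-1)\ln(1/s)$, where $\alpha_K$ is the survival exponent of a Brownian motion chased by $K-1$ others. Above this value, iterative pruning with the local polytope labels almost all nodes. Below it, and down to $\beta=\sqrt s$, every node-wise mapping verified by the local polytope leaves all $K$ labels at almost all nodes. The same holds for every tightening by clusters of bounded diameter. The instances remain easy in this range: a linear time test outside this class certifies almost all labels.

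## 1 Introduction

MAP-inference in Markov random fields is NP-hard, yet a large part of an optimal labeling can often be certified in polynomial time. Swoboda et al. [1] do this by pruning. They start from the integral part of a relaxed solution and discard nodes until the rest withstands the worst influence across its boundary.

Their experiments show very uneven behavior. The method labels more than 99% of the nodes in many instances and no node at all in others. Their optimality theorem compares the algorithm with its own criterion, so it does not predict which outcome occurs. Two remedies for failure suggest themselves: tighter relaxations, and finer criteria that eliminate single labels.

We determine the outcome in the simplest statistical model of segmentation, a homogeneous region observed in strong noise. With sufficiently many labels the transition is sharp, and neither node-wise label elimination nor bounded-range tightening moves it.

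### 1.1 Related Work

**(i) Improving mappings.** Partial optimality goes back to Nemhauser and Trotter [2] and to roof duality [3]. Shekhovtsov [4] showed that roof duality, its multi-label extension MQPBO [5], Kovtun's method [6], simple dead-end elimination [7] and pruning have a common form. Each yields a node-wise mapping of labels that does not increase the energy anywhere on the local polytope. The best mapping of subset-to-one type can be computed in polynomial time [4, 8], and the framework extends to tighter relaxations [9]. These results compare methods on a given instance. They do not estimate how much the best mapping achieves.

**(ii) Limits and guarantees.** Under mild conditions, no inexact strengthening of the stable set relaxation is persistent on all graphs [10]. Lang et al. [11, 12] give recovery guarantees for the Potts relaxation under stability assumptions. Globerson et al. [13] bound the recovery error for noisy binary grids. We know of no earlier threshold for the class of improving mappings.

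**(iii) Interfaces in random media.** We treat the border of the undecided region as an interface that moves or is pinned. The picture resembles polluted bootstrap percolation [14]. Our pinning proof uses the path argument of Lipschitz percolation [15], which was applied to interfaces in [16]. Lemma 2 is a crude form of multiscale estimates for the random field Ising model [17, 18].

### 1.2 Contribution and Organization

Table 1 summarizes Theorem 1. One consequence is that, at low enough signal strength, node-wise mappings fail for every fixed $\beta>0$.

| Method | $\sqrt s\le\beta\le(\alpha_K-1-\varepsilon)\ln\frac1s$ | $(\alpha_K-1+\varepsilon)\ln\frac1s\le\beta\le\frac1s$ |
|---|---|---|
| Pruning with the local polytope [1] | almost none | almost all |
| Best node-wise mapping, any bounded-range relaxation | almost none | almost all |
| Window test (Section 3) | almost all | almost all |

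*Table 1. Nodes certified for a constant image, large fixed $K$, small $s$ and a large grid.*

The threshold comes from a competition between two rare events. A straight border of the undecided region advances where a wrong label gains $2\beta$ along one row. Such places have density about $s^2e^{-2\beta}$. The resulting step slides along the row until the true label stays ahead of all its competitors. Such places have density about $s^{2\alpha_K}$. The two densities agree at the threshold.

**Organization.** Section 2 states the model and the theorem. Section 3 gives the window test, and Section 4 analyzes pruning. Sections 5 and 6 prove the failure of node-wise mappings. Section 7 contains extensions.

## 2 MAP-Inference Problem

Let $(\mathcal V,\mathcal E)$ be the $n\times n$ grid with labels $0,\dots,K-1$. We minimize

$$E(x)=\sum_{v\in\mathcal V}\theta_v(x_v)+\beta\sum_{uv\in\mathcal E}[x_u\ne x_v],\qquad \theta_v(c)=s^2[c\ne0]+s\,g_v(c),\tag{2.1}$$

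where the $g_v(c)$ are independent standard Gaussians. Up to a constant, $\theta_v$ is the negative log-likelihood when $s$ times the indicator vector of the true label $0$ is observed in unit noise. We write

$$h=s^2,\qquad \ell=\ln(1/s),\qquad \xi_v(c)=\theta_v(c)-\theta_v(0).$$

For $c\neq0$, the variable $\xi_v(c)$ has mean $h$ and variance $2h$.

Let $\Lambda$ be the local polytope. For $r\ge2$, an element of $\Lambda^r$ assigns a distribution over labelings to every set of nodes contained in an $r\times r$ square, consistently under marginalization. The energy extends linearly to these relaxations.

**Definition 1 (Improving mappings).** A *node-wise mapping* $p$ consists of an idempotent map $p_v$ of the labels for each node. It is *improving* if $E(p(x))\le E(x)$ for all labelings $x$. It is *$\Lambda^r$-improving* if $E(p\mu)\le E(\mu)$ for all $\mu\in\Lambda^r$, where $p\mu$ denotes the image distributions.

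A node $v$ *keeps* $c$ if $p_v(c)=c$. It is *full* if it keeps all labels, *decided* if it keeps exactly one, and *undecided* if it keeps at least two.

A mapping that is improving on $\Lambda$ is $\Lambda^r$-improving, and a $\Lambda^r$-improving mapping is improving. Improving mappings send optimal labelings to optimal labelings. Hence

$$v\text{ keeps }c\text{ whenever every optimal labeling has }x_v=c.\tag{2.2}$$

**Pruning.** For the Potts model, the test energy of [1] for a set $A$ and a test labeling $y$ is, up to a constant,

$$\hat E_{A,y}(x)=E_A(x)-\beta\sum_{uv\in\mathcal E:\ u\in A,\ v\notin A}[x_u\ne y_u].\tag{2.3}$$

Here $E_A$ collects the terms supported in $A$. The algorithm starts with the integral nodes and labels of a minimizer over $\Lambda$. It repeatedly minimizes (2.3) over the local polytope of $A$, discards fractional nodes and boundary nodes that disagree with $y$, and updates $y$. Its output is persistent [1].

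**Definition 2 (Pursuit exponent).** For independent standard Brownian motions $B_0,\dots,B_{K-1}$, define $\alpha=\alpha_K$ by

$$\Pr\bigl(B_c(t)-B_0(t)>-1\text{ for all }c\neq0,\ t\le T\bigr)=T^{-\alpha+o(1)}\qquad(T\to\infty).$$

The exponent exists [19], exceeds $1$ for $K\ge5$ [20], and tends to infinity with $K$ [21].

**Theorem 1 (Threshold for partial optimality).** There is an absolute constant $K_0$ such that for all $K\ge K_0$ and $\varepsilon>0$ there is $s_0>0$ with the following property. Fix $s<s_0$ and $\beta$, and let $n\to\infty$ in model (2.1).

(a) If $\beta\ge(\alpha_K-1+\varepsilon)\ell$, pruning with the local polytope labels at least $(1-\varepsilon)n^2$ nodes in expectation.

(b) If $\sqrt s\le\beta\le(\alpha_K-1-\varepsilon)\ell$, then for every fixed $r$, with probability tending to one, every $\Lambda^r$-improving node-wise mapping has at least $(1-\varepsilon)n^2$ full nodes.

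(c) If $\sqrt s\le\beta\le1/s$, a test using $O(Kn^2)$ arithmetic operations certifies the optimal label of at least $(1-\varepsilon)n^2$ nodes in expectation.

In the proofs, $\delta>0$ is small in terms of $K$ and $\varepsilon$. Constants may depend on $K,\varepsilon,\delta$ unless called absolute. The notation $o(1)$ refers to $s\to0$, uniformly in $\beta$. We need a discrete version of Definition 2.

**Lemma 1.** Let $S_t(c)=\sum_{k\le t}(g_k(c)-g_k(0))$. For $i,y\ge1$,

$$\Pr\bigl(S_t(c)\ge-y\ \ \forall c\ne0,\ t\le i\bigr)\le C(y^2/i)^{\alpha-\delta},$$
$$\Pr\bigl(S_t(c)>0\ \ \forall c\ne0,\ 1\le t\le i\bigr)\ge C^{-1}i^{-\alpha-\delta}.$$

*Proof.* Embed the walks in Brownian motions. For any $\delta'>0$, their oscillations on unit intervals up to time $i$ are at most $i^{\delta'}$, except with probability smaller than any power of $i$. The first event then implies the Brownian event with offset $y+2i^{\delta'}$. Scaling gives the upper bound.

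For the lower bound, require $S_1(c)\ge1$ for all $c\neq 0$, and then the Brownian event. ∎

## 3 Persistency by Windows

Working in windows is suggested in [1]. The test below uses the optimality of a labeling against many nested modifications at once. Let $\partial F$ denote the edge boundary of $F$ in $\mathbb Z^2$.

**Definition 3 (Clean set).** A set $Q$ is *clean* if

$$\sum_{v\in F}\xi_v(c)\ge h|F|-\frac{\beta}{1000}|\partial F|\qquad\text{for all }F\subset Q,\ c\ne0.$$

**Lemma 2.** Let $\beta\ge\sqrt s$, and let $Q$ be a square whose side is a power of two and at most $s^{-C}$. Suppose all orthonormal Haar coefficients of the arrays $(\xi_v(c)-h)_{v\in Q}$, $c\ne0$, are at most $s\ell$ in absolute value. Then $Q$ is clean. This condition has probability $1-o(1)$.

*Proof.* The coefficients are centered Gaussians of variance $2s^2$, so a union bound gives the probability.

Let $\psi$ be a nonconstant Haar function on a dyadic square $S$ of side $a$. Then
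$$|\langle 1_F,\psi\rangle|\le\min(|S\cap F|,|S\setminus F|)/a.$$
By the isoperimetric inequality for a square, this is at most the number of edges of $\partial F$ inside $S$. So each of the $O(\ell)$ scales contributes at most $3s\ell|\partial F|$ to $|\sum_F(\xi_v(c)-h)|$. The constant function contributes at most $s\ell|\partial F|$. Finally, $s\ell^2=o(\beta)$. ∎

**Lemma 3.** Let $\sqrt s\le\beta\le1/s$ and $w=\lceil\beta\ell^2/h\rceil$. Let $x$ be optimal, and let the square of radius $w$ around $v$ lie in the grid. If its nodes with nonzero label form a clean set, then $x_v=0$.

*Proof.* Let $B_t$ be the square of radius $t$ around $v$, and let $N_t$ count its nonzero nodes. Let $\kappa$ count the cut edges inside $B_t$, and $b$ the edges leaving $B_t$ from a nonzero node. The nonzero label classes in $B_t$ have total boundary at most $2\kappa+b$.

Relabeling $B_t$ to $0$ therefore lowers the energy by at least
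$$hN_t-\frac{\beta}{1000}(2\kappa+b)+\beta\kappa-\beta b.$$
This must be nonpositive. Since $b\le2(N_t-N_{t-1})$ for $t\ge1$, we obtain $N_t-N_{t-1}\ge hN_t/(3\beta)$. If $N_0=1$, then $N_w\ge e^{\ell^2/4}>(2w+1)^2$, a contradiction. ∎

*Proof of Theorem 1(c).* Tile the grid, up to a margin, by squares whose side is the least power of two above $20w/\varepsilon$. Check the condition of Lemma 2 by the fast Haar transform. In each square that passes, Lemma 3 certifies all nodes at depth greater than $w$. ∎

## 4 Pruning Above the Threshold

In this section $\beta\ge(\alpha-1+\varepsilon)\ell$, so $\ell=O(\beta)$. We use only $\alpha>1$. We first recall the maximality property of [1] in the form that we need.

**Lemma 4.** If the zero labeling is the unique minimizer of $\hat E_{A,0}$ over the local polytope of $A$, then pruning labels all of $A$.

*Proof.* Let $B\supset A$, and let $y$ vanish on $A$. Relabeling $A$ to $0$ raises the cost of an edge from $u\in A$ to $B\setminus A$ by at most $\beta[x_u\ne0]$. So it lowers $\hat E_{B,y}(\mu)$ by at least $\hat E_{A,0}(\mu|_A)-\hat E_{A,0}(0)$. Every minimizer of $\hat E_{B,y}$ is therefore zero on $A$. Induction over the iterations, starting with $B=\mathcal V$, proves the claim. ∎

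We will cover most nodes by such sets. Each is a horizontal strip whose borders meander around unfavorable noise.

### 4.1 Demands

Put
$$\lambda=\lceil\beta^2/h\rceil,\qquad\lambda'=\lceil10/\delta\rceil\lambda,\qquad L=\lceil\lambda^{\alpha+2\delta}\rceil.$$
Cut all rows at the same positions into *blocks* of length between $L$ and $2L$.

A *run* $z$ is a labeling of a horizontal interval $I$ by nonzero labels. Its *pieces* are its maximal constant subintervals. For an integer $k\ge0$, let

$$\operatorname{val}_k(z)=\sum_{v\in I}\bigl(\xi_v(z_v)+(k-1)\delta h\bigr)+\beta\,(\text{number of pieces}-1).$$

**Definition 4 (Demand).** A block is *$k$-safe* if every run of length at most $2\lambda'$ that meets it satisfies:

1. $\operatorname{val}_k>-2\beta$;
2. $\operatorname{val}_k>-\beta$ if the run contains an end of the row;
3. $\operatorname{val}_k>2\beta$ if its length is at least $\lambda'$.

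A node is a *left anchor* if $\operatorname{val}_0>0$ for all runs of length at most $2\lambda'$ with that left end. Right anchors are defined symmetrically.

The *demand* $D$ of a block is $0$ if it is $0$-safe and its middle third contains anchors of both kinds. Otherwise $D$ is the least $k\ge1$ for which the block is $k$-safe.

**Lemma 5.** There is $\eta=o(1)$ such that $\Pr(D\ge k)\le\eta^k$ for all $k\ge1$.

*Proof.* The *gain* of a constant run is $-\operatorname{val}_0$. A *peak* is a constant run of length at most $2\lambda'$ with gain at least $(1-\delta)\beta$. It is *high* if its gain is at least $2(1-\delta)\beta$.

*Safety.* For a fixed label, gain increments are $N(-(1-\delta)h,2h)$. Hence $\exp((1-\delta)\cdot\text{gain})$ is a martingale. From a fixed start, the gain ever reaches $y$ with probability at most $e^{-(1-\delta)y}$.

A segment of length $10\lambda'$ consists of $O(\beta^2)$ cells of length $\lceil1/h\rceil$. The largest gain within a cell has a bounded exponential moment and is independent of later cells. So the segment contains a gain of $y$ with probability at most $C\beta^2e^{-(1-\delta)y}$.

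By the strong Markov property, the segment contains two disjoint peaks or a high peak with probability at most $C\beta^4e^{-2(1-\delta)^2\beta}$. Now
$$(L/\lambda)\,\beta^4e^{-2(1-\delta)^2\beta}\le\beta^{C}s^{-2(\alpha-1+2\delta)}e^{-2(1-\delta)^2\beta}=o(1).\tag{4.1}$$

Thus, with probability $1-o(1)$, the following hold for every interval of length at most $2\lambda'$ that meets the block:

- It contains neither a high peak nor two disjoint peaks.
- It contains no peak if it contains an end of the row.
- Its constant runs of length at least $\lambda$ have gain at most $-10\beta$.

For the last item, there are $e^{O(\beta)}$ such runs, and each fails with probability $e^{-c\beta^2}$.

A run whose pieces have gains $\gamma_i$ has $\operatorname{val}_0=\sum_i(\beta-\gamma_i)-\beta$. All terms but one exceed $\delta\beta$, and the remaining one exceeds $-\beta$. Without a peak, all terms are positive. This gives conditions 1 and 2. A run of length at least $\lambda'$ has a piece of length at least $\lambda$, or at least $10/\delta$ pieces. This gives condition 3.

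*Anchors.* Let $\mathcal A_t$ be the event that, on the $2\lambda'$ nodes starting at $t$, there is no peak and all prefix sums of $g(c)-g(0)$, $c\neq0$, are positive. It makes $t$ a left anchor.

Both requirements are increasing in the variables $g(c)$ and $-g(0)$. By Harris' inequality and Lemma 1, $\pi=\Pr(\mathcal A_t)\ge c\lambda^{-\alpha-\delta}$. For $i<2\lambda'$, Lemma 1 also gives
$$\Pr(\mathcal A_t\cap\mathcal A_{t+i})\le Ci^{-\alpha+\delta}\pi.$$
For larger $i$ the events are independent. Since $\alpha-\delta>1$, the number $N$ of these events in the middle third satisfies $\operatorname{Var}N\le C\,\mathbb EN$. Moreover $\mathbb EN\to\infty$. Right anchors are symmetric, so $\Pr(D\ge1)=o(1)$.

*Tail.* Let $a=1+(k-1)\delta$. By the Gaussian tail bound, a given constant run has $\operatorname{val}_k\le-\beta/2$ with probability at most $e^{-a\beta/2}$. The same bound holds for $\operatorname{val}_k\le10\beta$ if its length is at least $\lambda$. If neither occurs near the block, the argument above shows that the block is $k$-safe. Hence
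$$\Pr(D>k)\le e^{O(\beta)-a\beta/2}\le e^{-\delta k\beta/4}$$
for all $k$ above a constant. For the remaining $k$, use $\Pr(D\ge1)=o(1)$. ∎

### 4.2 Persistent Strips

Index the blocks by $(i,t)$, where $t$ is the row. A block is *heavy* if it belongs to a vertical interval of blocks with average demand at least $1/4$. A block that is not heavy has demand $0$. Put $R=\lceil4\beta/(\delta h)\rceil$.

**Lemma 6.** Suppose that a set $A$ has the following two properties.

- It meets each column in an interval of length between $R$ and $R+2$, whose ends lie in blocks that are not heavy.
- Each maximal row interval of $A$ has length at least $\lambda'$. Each of its ends is an end of the row or an anchor of the corresponding kind.

Then $A$ satisfies the hypothesis of Lemma 4.

*Proof.* Let $D_v$ be the demand of the block containing $v$. Split $\hat E_{A,0}-\hat E_{A,0}(0)$ into row chains and column chains. Each receives the pairwise and boundary terms of its own direction. For $c\ne0$, the row receives the unary term $\xi_v(c)+(D_v-1)\delta h$, and the column receives $(1-D_v)\delta h$.

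The local polytope is exact on chains. So it suffices to show that every maximal nonzero interval $I$ of a labeling contributes a nonnegative amount in a column, and a positive amount in a row.

*Columns.* The total demand is at most $(R+2)/4$, and every prefix and suffix has average demand below $1/4$. If $I$ contains neither end, it contributes at least $2\beta-\delta h(R+2)/4>0$. If it contains one end, the edge and boundary terms at its two ends cancel, and the unary sum is positive. If it contains both, it contributes at least $\frac34\delta hR-2\beta>0$.

*Rows.* If $|I|\ge\lambda'$, split it into parts of length between $\lambda'$ and $2\lambda'$. Apply condition 3 to each part, using the smallest demand among the blocks that it meets. The resulting value exceeds $2\beta$, the largest possible boundary reward.

Now let $|I|<\lambda'$. If $I$ contains an anchored end, the terms at its two ends cancel and $\operatorname{val}_0>0$. Otherwise condition 1 or 2 applies. ∎

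*Proof of Theorem 1(a).* Extend the noise to all integer rows, and define heaviness in this extension.

*Heavy blocks are sparse.* By Lemma 5 and an exponential moment bound, a given vertical interval of $m$ blocks has average demand at least $1/4$ with probability at most $\rho^m$, where $\rho=o(1)$.

Suppose that $z$ given blocks with the same index $i$ are heavy. By the Vitali covering lemma, there are disjoint such intervals of total length at least $z/3$, each containing one of the blocks. This has probability at most
$$\rho^{z/6}\Bigl(1+\sum_{m\ge1}m\rho^{m/2}\Bigr)^z.$$
Blocks with different indices $i$ of equal parity are independent.

Call $(i,t)$ *closed* if one of the blocks $(i,t+e)$, $(i,t+R+e)$ with $|e|\le1$ is heavy, and *open* otherwise. It follows that any $z$ given pairs are all closed with probability at most $\rho_1^z$, where $\rho_1=o(1)$.

*An open border.* Fix a level $t_0$. Following [15], consider paths that start at this level and use two kinds of steps: from a closed $(i,t)$ to $(i,t+1)$, and from any $(i,t)$ to $(i\pm1,t-1)$. Let $F(i)\ge t_0$ be the highest level reached at index $i$.

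Reaching $(i,t_0+k)$ requires a self-avoiding path with $z\ge k$ upward steps and $z-k$ other steps. Therefore
$$\Pr(F(i)\ge t_0+k)\le\sum_{z\ge k}z\,(9\rho_1)^z.$$
So $F(i)=t_0$ with probability $1-o(1)$, and $\max F\le t_0+\ln n$ with probability tending to one. By construction, every $(i,F(i))$ is open and $|F(i+1)-F(i)|\le1$.

*The strip.* Within the blocks of index $i$, let the lowest row of $A$ change from $F(i)$ to $F(i+1)$. Let its highest row change from $F(i)+R$ to $F(i+1)+R$. At the last index, neither changes.

A row that enters or leaves $A$ does so in a block of demand $0$. Let it enter or leave at an anchor in the middle third. All row intervals then have length at least $L/3>\lambda'$, so Lemma 6 applies whenever the strip fits into the grid.

For a node in block $(i,t)$, take $t_0=t-2$. The node belongs to $A$ if $F(i)=t_0$. By Lemma 4, every node farther than $R+\ln n+2$ from the top and bottom is labeled with probability $1-o(1)$. ∎

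## 5 Growth of the Undecided Region

In Sections 5 and 6 we assume $\sqrt s\le\beta\le(\alpha-1-\varepsilon)\ell$. The aim of this section is Proposition 1: an improving mapping that is full on one long segment is full on a rectangle next to it.

### 5.1 Local Rules

Let $p$ be improving. We evaluate $E(p(x))\le E(x)$ on labelings that use kept labels outside a small set. Only the terms touching that set change. Write $\operatorname{osc}\theta_v=\max\theta_v-\min\theta_v$.

Suppose that $u$ does not keep $c$, that $n_c$ of its neighbors keep $c$, and that $n_1$ of the others are decided. Give label $c$ to $u$ and to the neighbors that keep it. Give each other undecided neighbor a kept label different from $p_u(c)$. This shows

$$\theta_u(c)-\theta_u(p_u(c))\ge\beta\,(n_c-n_1).\tag{5.1}$$

**Lemma 7 (Flooding).** Let $I$ be a horizontal interval of undecided nodes with $\operatorname{osc}\theta_v<\beta$. Suppose that the nodes below it are full, or that the nodes below and above it are all undecided. If every label is the unique minimizer of $\theta_v$ at some interior node of $I$, then the interior of $I$ is full.

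*Proof.* At an interior node, $n_c\ge n_1$. By (5.1), it keeps its unique minimizer. If a horizontal neighbor keeps $c$, then $n_c>n_1$, so the node keeps $c$ as well. ∎

**Lemma 8 (Nucleation).** Suppose that all nodes below a horizontal interval $I$ keep $b$. Let $\rho>0$ and $0\le\Delta\le\beta$ satisfy $\rho|I|>2\beta+\Delta$ and
$$\sum_{v\in I'}\bigl(\theta_v(d)-\theta_v(b)\bigr)\ge\rho|I'|-\Delta\qquad\text{for all intervals }I'\subset I,\ d\ne b.$$
Then all nodes of $I$ keep $b$, except at most $\Delta/\rho$ at each end.

*Proof.* Let $I'$ be a maximal subinterval that does not keep $b$, and let $e$ be the number of ends of $I$ that it contains. Give label $b$ to $I'$, to its neighbors in $I$, and to the nodes below it.

Under $p$, each lower edge becomes cut, while each upper edge saves at most $\beta$. If the image on $I'$ has $k$ pieces, then
$$0\ge\rho|I'|-k\Delta+(k-1)\beta+2\beta-2\beta e.$$
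This forces $e=1$ and $|I'|\le\Delta/\rho$. ∎

A *corner* is a node that is not full and has a full horizontal neighbor and a full vertical neighbor. We state the next lemma for full left and lower neighbors. Its mirror images and transposes hold as well. Put
$$j=\bigl\lfloor\min(1,\beta^2)/(3h\ell^2)\bigr\rfloor.$$

**Lemma 9 (Pinning).** Let $\Omega$ be a rectangle such that it and its neighbors keep $0$. Suppose that in $\Omega$
$$\operatorname{osc}\theta_v\le s\ell,\qquad\Bigl|\sum_{v\in I}\xi_v(c)\Bigr|\le\beta/2\tag{5.2}$$
for all $c$ and all horizontal or vertical intervals $I$ with $|I|\le3j$. Let $u\in\Omega$ be a corner, and write $u_i=u+(i,0)$.

(i) If $m\le3j$ and $u_1,\dots,u_m\in\Omega$ have full lower neighbors, then they are decided, and
$$\max(\xi_u(c),0)+\sum_{i=1}^{t}\xi_{u_i}(c)\ge0\qquad\text{for all }c\ne0,\ t\le m.\tag{5.3}$$

(ii) If $u_1\in\Omega$ and its lower neighbor $u'$ is full, then no label has negative $\xi$ at both $u$ and $u_1$. If instead $u'\in\Omega$ is a corner of the same orientation, then no label has negative $\xi$ at all of $u,u',u_1$.

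*Proof.* By (5.1), the right and upper neighbors of $u$ are decided, so they keep only $0$. Also $p_u(c)\in\{0,c\}$ for all $c$. Indeed, any third image would cut two edges and save none.

(i) Suppose that $p$ sends $c\neq0$ to $0$ at $u_1,\dots,u_t$. This is true for $t=1$. Give label $c$ to $u,u_1,\dots,u_t$, to the nodes below them, and to the left neighbor of $u$. Give label $0$ to their other neighbors. The changes in edge costs cancel, both for $p_u(c)=0$ and for $p_u(c)=c$. This proves (5.3) for $t$.

If $u_{t+1}$ kept a nonzero label, using that label would improve the right side of (5.3) to $\beta$. This contradicts (5.2). Induction on $t$ completes the proof.

(ii) A corner keeps every $c$ with negative $\xi$, by (5.1). For such a label, $u_1$ has two neighbors that keep it. Since $u_1$ maps it to $0$, (5.1) gives $\xi_{u_1}(c)\ge0$. ∎

### 5.2 Absence of Pinned Interfaces

Redefine $L=\lceil s^{-2-\delta}e^{(2+2\delta)\beta}\rceil$, and let $M$ be the least power of two above $\ell^3L$. Then $M>w$.

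**Proposition 1.** There is an absolute constant $K_0$ such that the following holds for $K\ge K_0$. Let $\Sigma$ be a horizontal segment of length between $M$ and $20M$, and let $\Omega$ be the rectangle of height $H\le20M$ directly above it. There is an event of probability $1-o(1)$, depending only on the noise in $\Omega$, with the following property.

Every improving mapping that is full on $\Sigma$, and keeps $0$ on $\Omega$ and its neighbors, is full on $\Omega$ except for at most $M/10$ columns at each end.

*Proof.* Condition (5.2) holds with probability $1-o(1)$ by Gaussian tail bounds.

**Nuclei.** Let $a=\max(1,\sqrt\ell/\beta)$, $\rho=ah$ and $\Delta=\delta\beta/2$. Call an interval of length $m=\lceil(2+\delta)\beta/\rho\rceil$ a *nucleus* if:

- it satisfies the inequalities of Lemma 8 for $b=1$;
- every label is the unique unary minimizer somewhere in its middle third.

By Lemmas 8 and 7, a nucleus above full nodes contains a full node.

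Change the means on the interval to $h$ for label $0$ and to $h-\rho$ for label $1$. Under this law $Q$, the interval is a nucleus with probability $1-o(1)$, because $s\sqrt m=o(\beta)$, $\rho=o(s)$ and $m\to\infty$. The relative entropy of $Q$ with respect to the true law $P$ is at most $ma^2h=(2+\delta)a\beta+o(1)$.

The inequality $Q(\mathcal N)\ln(1/P(\mathcal N))\le\mathrm{KL}(Q\|P)+\ln2$ shows that a nucleus has probability at least $s^{o(1)}e^{-(2+2\delta)\beta}$. Since $m\le s^{-2-o(1)}$, a segment of length $L$ contains none with probability at most $\exp(-s^{-\delta/2})$. So, with probability $1-o(1)$, every such segment of $\Omega$ contains one.

**The interface.** For each column, let $f\le H$ be the number of consecutive full nodes directly above $\Sigma$. A *plateau* is a maximal interval on which $f$ is constant and less than $H$. Each plateau is shorter than $L$, because a nucleus would raise it.

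At the foot of every jump of $f$ there is a corner. An interior plateau is a *maximum*, a *slope* or a *minimum* according as it has zero, one or two corners. By Lemma 9(i), a minimum is longer than $3j$. In particular, distinct corners lie in distinct columns.

Each corner has two *sides*: its plateau and its jump. A side of length $d$ is *long* if $d\ge j+2$, and *short* otherwise. Lemma 9 imposes three kinds of events on the noise.

1. A short side of length $d$ satisfies (5.3) with $m=d-1$.
2. On a long side, $\sum_{i=2}^t\xi_{u_i}(c)\ge-2s\ell$ for all $c\ne0$ and $t\le j$.
3. Of the two corners at the jumps bounding a slope, one is *exceptional*. This means that no label has negative $\xi$ on all nodes of $\Omega$ in the $3\times3$ square around it.

For item 3, apply the first case of Lemma 9(ii) if the slope or its lower jump has length at least two. Otherwise apply the second case.

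**Probabilities.** Remove the drift on at most $j+1$ nodes by shifting the mean of $\theta(0)$. As $jh\le\ell^{-2}$, the likelihood ratio is at most $2$, except with probability $e^{-c\ell^2}$. By Lemma 1, event 2 has probability at most
$$q=j^{-\alpha}s^{-3\delta}.$$

Fix an absolute $K_1$ with $\alpha_{K_1}>7$, and assume $K\ge K_1$. For event 1, use only the first $K_1$ labels. Their offsets in (5.3) are at most $sd^{1/100}$, except with probability $O(d^{-7})$. Lemma 1 therefore bounds the probability of event 1 by $C_0d^{-6}$, with $C_0$ absolute.

A node is exceptional with probability at most $\tau_K$, where $\tau_K\to0$ as $K\to\infty$, uniformly for $s\le1$. Indeed, given $g(0)$, the other labels are independent trials with positive success probability.

The assumption on $\beta$ enters through
$$Mq=o(1).\tag{5.4}$$
For $\beta\ge1$, we have $j=s^{-2+o(1)}$ and $Mq\le s^{2\varepsilon-O(\delta)}$. For $\beta<1$, we have $j\ge s^{-1+o(1)}$ and $Mq\le s^{\alpha-2-O(\delta)}$.

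**Counting.** A *pattern* consists of $k$ consecutive interior plateaus and their $k+1$ jumps. Fix its position and all its lengths, and suppose that it has $k'$ slopes.

The events of long sides use nodes that no other event uses. The events of horizontal short sides are mutually independent, as are those of vertical short sides. At least $k'/2$ corners are exceptional, and a third of these have disjoint squares. Hölder's inequality bounds the probability of all required events by
$$q^{\#\text{long sides}}\prod_{\text{short sides}}\bigl(C_0d^{-6}\bigr)^{1/3}\;\Bigl(2^{k+1}\tau_K^{k'/6}\Bigr)^{1/3}.$$

Now sum over the lengths.

- A jump or a slope contributes at most $\sum_dC_0^{1/3}d^{-2}+20Mq$, which is bounded by an absolute constant.
- A maximum contributes at most $20M$.
- A minimum contributes at most $20Mq^2$.

Let $\nu\in\{-1,0,1\}$ be the number of minima minus the number of maxima. Sum also over the directions of the jumps. For a given first corner and given $\nu$, the expected number of patterns whose events all hold is at most
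$$C_1q^\nu\bigl(C_1\tau_K^{1/18}+C_1Mq\bigr)^k\le C_1q^\nu2^{-k}.\tag{5.5}$$
Here $C_1$ is absolute. The last inequality fixes $K_0$ and uses (5.4).

**Conclusion.** A pattern that leaves height $H$ and returns to it has $\nu=1$. Its first corner is determined by its column and its first jump. By (5.5), such a pattern exists with probability $O(Mq)=o(1)$.

A pattern with $k=\lceil\ell^2\rceil$ exists with probability $O(M^2q^{-1}2^{-k})=o(1)$.

Outside these events, the columns with $f=H$ form an interval. Each remaining stretch has width at most $(\ell^2+3)L\le M/10$. ∎

## 6 Failure of Node-wise Mappings

Proposition 1 applies to every improving mapping. The relaxation is needed only to start the growth. A sufficiently large grid contains places where the relaxation has a gap, and these force full nodes.

**Lemma 10 (Seed).** For each $r$ there is an event of positive probability, depending on finitely many nodes, with the following property. Whatever the other unary potentials are, every $\Lambda^r$-improving mapping is full on a prescribed rectangle of width $2M$ and height $20M$. The event is the intersection of a condition on nodes below this rectangle and a condition of probability $1-o(1)$ on other nodes.

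*Proof.* Let $U$ be a rectangle of width $8M$ and height $24M$. Let $Z_1$ be a much larger rectangle directly below it, extending beyond it on both sides. Let $\Sigma_0$ be the segment of length $4M$ in the top row of $Z_1$ that is centered under $U$. Let $Z_2\subset U$ be the three rows of nodes above $\Sigma_0$.

We prescribe the potentials on $Z_1\cup Z_2$. All comparisons below have slack, so they hold on an open set of potentials. This set has positive probability.

**The gadget.** We use the familiar three-label gap example for the Potts relaxation. Take an induced cycle divided into three arcs with label lists $\{0,1\}$, $\{1,2\}$ and $\{2,0\}$. Attach a path with list $\{0,1\}$ to the first arc, and call its other end the *output*. Make the gadget so large that no $r\times r$ square meets all three lists.

Along $\Sigma_0$, alternate nodes with list $\{1\}$ and outputs of separate gadgets, ending with an output on the right. The paths run straight down for $2M$ steps before spreading out. Different gadgets are not adjacent. All other nodes of $Z_1$ have list $\{0\}$.

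Leaving a list costs $100\beta$. Add unary terms to the gadget nodes that cancel their edges to nodes with singleton lists. At each output, also cancel the edge to the node above, evaluated with label $0$ there, and add $\beta/4$ to label $1$. Optimal labelings respect all lists.

A labeling cuts at least two edges of the cycle, and two suffice for either label of the output. After minimizing over the gadget, the node above the output therefore has an additional cost of $0$ for label $0$, of $-3\beta/4$ for label $1$, and of $\beta/4$ otherwise. If that node has label $0$, so does the output.

**The three rows.** Put $\eta=\beta/1000$. On $Z_2$, set $\theta_v(1)=-\eta$ and all other potentials to $0$. For each row and each $c\ne1$, choose a separate node near the center and lower $\theta_v(c)$ there to $-2\eta$.

We require that the nodes within distance $w$ of $U$ and outside $Z_1\cup Z_2$ form a clean set. This has probability $1-o(1)$ by Lemma 2.

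**Optimal labelings vanish on $U$.** Lemma 3 gives label $0$ on the left, right and top sides of $U$. Let $\kappa$ count the cut edges inside $U$ and between $U$ and $Z_1\setminus\Sigma_0$.

Among the nodes directly above $\Sigma_0$, let $m_1$ have label $1$, and let $m_o$ of those lie above outputs. Every column containing a nonzero node of $Z_2$ has a cut vertical edge in $U$. At least $m_1-2m_o$ horizontal edges are cut. Thus
$$\kappa\ge\max(m_1,\,2m_1-2m_o)\ge(9m_1-2m_o)/8.$$

Compare the labeling with the one that is zero on $U$ and optimal on the gadgets. The edges and gadgets give an excess of at least
$$\beta(\kappa-m_1+m_o/4)\ge\beta\kappa/20.$$

At most $3\kappa$ nodes of $Z_2$ are nonzero, so their unary terms save at most $6\eta\kappa$. The nonzero label classes of $U$ have total boundary at most $3\kappa$, and at most $15\kappa$ after removing $Z_2$. By cleanness, their unary terms save at most $15\beta\kappa/1000$. Hence $\kappa=0$, and $U$ and all outputs have label $0$. By (2.2), they keep $0$.

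**Outputs keep label $1$.** Take an optimal labeling fixed by $p$. On one gadget, replace it by the uniform distributions on the lists. Keep the label constant along each arc, counting the path as part of the first arc. Couple any two arcs so that they take their common label together. This defines $\mu\in\Lambda^r$. The gadget costs $3\beta/2+\beta/8$.

Suppose that the output does not keep $1$. If $p\mu$ violates a list, the gadget costs at least $50\beta$. Otherwise $p\mu$ gives the output label $0$.

Let $m$ be the mass of label $0$ where the path meets the cycle. An edge costs at least $\beta$ times the total variation distance of its marginals. So the path costs at least $\beta(1-m)$. Each label vanishes somewhere on the cycle, so the cycle costs at least
$$\beta\sum_c\max_v(p\mu)_v(c)\ge\beta(m+1).$$
The total is at least $2\beta$, contradicting $E(p\mu)\le E(\mu)$.

**Full nodes.** All of $\Sigma_0$ now keeps $1$. Apply Lemma 8 to the three rows in turn, with $\rho=\eta$ and $\Delta=3\eta$. Apart from bounded margins, they keep both $0$ and $1$. Lemma 7 makes the middle row full, and then the top row, again up to bounded margins.

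Finally, require the event of Proposition 1 above the central $3M$ nodes of the top row, with $H=20M$. ∎

*Proof of Theorem 1(b).* Tile the grid by $M\times M$ squares. Call a square *good* if both of the following hold.

- The concentric square of side $16M$ lies in the grid and is clean.
- The event of Proposition 1, directed outwards and with $H=2M$, holds for four segments. Two are the top and bottom rows of the square. The other two are vertical, have length $5M$, are centered on the square, and lie $\lceil M/10\rceil$ columns inside its left and right sides.

By Lemma 3 and (2.2), all nodes involved keep $0$. If a good square is full, the first two events make the two vertical segments full. The other two events then make all eight adjacent squares full.

Away from the border, goodness has probability $1-o(1)$ and an absolutely bounded range of dependence in units of squares. So it dominates highly supercritical site percolation [22]. For small $s$, standard Peierls estimates give two facts.

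- With probability tending to one, there is exactly one good cluster of diameter at least $\ln^2n$, and it covers at least $(1-\varepsilon)n^2$ nodes.
- With probability at least $3/4$, a given square is joined to distance $\ln^2n$ by good squares that lie no lower than itself.

Position the rectangle of Lemma 10 so that its upper half contains a square of the tiling. For that square, the second fact concerns only nodes above $Z_2$. Hence the seed and the connection occur together with probability bounded below independently of $n$.

This joint event depends on a box of side $O(\ln^2n)$, with constants depending on $s$ and $r$. The number of disjoint such boxes tends to infinity, so one of the events occurs with probability tending to one. Every $\Lambda^r$-improving mapping is then full on one square of the large cluster, and therefore on all of it. ∎

## 7 Extensions

**Other images.** The proofs of Theorem 1(b) and (c) use only local comparisons. Both remain valid when the grid is a homogeneous patch of a larger Potts grid with arbitrary unary potentials elsewhere.

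**Iterated methods.** A composition of $\Lambda^r$-improving mappings does not increase the relaxed energy, and one of its powers is idempotent. The image of that power is contained in the image of the composition. So Theorem 1(b) also covers such methods applied in succession.

**Exact verification.** The growth argument does not depend on how a mapping is verified. Any improving mapping that is the identity on one square of the large good cluster is the identity on all of it. The constant mapping to an optimal labeling escapes this conclusion because it decides every square.

## 8 Conclusion and Outlook

For a constant image with many labels and a weak signal, pruning with the local polytope attains the threshold of the whole class of node-wise mappings with bounded-range verification. Below that threshold, uncertainty at one place spreads over the grid. Two kept labels force all others to be kept, and different labels then push the border forward in turn. The window test shows that this obstruction belongs to the form of the certificate.

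Several restrictions remain.

- Part (a) holds for all $K\ge5$, but part (b) needs $K\ge K_0$ to exclude staircases with short steps. We have not computed $K_0$.
- The seeds are very rare, so our proof of (b) needs grids that are at least exponentially large in a power of $1/s$. Proposition 1 itself operates at polynomial scale.
- Part (a) is proved only for constant images.
- The seed does not cover relaxations that couple arbitrarily distant nodes.
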